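# Spectral clustering in sparse networks with small communities: a sharp threshold in the block size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large empirical networks tend to have small degrees and small communities. The theory of spectral clustering with the normalized graph Laplacian asks for expected degrees of order $\log n$, and below that level the algorithm is widely held to need regularization.

This paper shows that what matters is the logarithm of the size of a block, not of the network. In the sparse Stochastic Blockmodel with a growing number of blocks of size $s$, expected degree $d$ and signal-to-noise ratio $\theta>1$, spectral clustering has an all-or-nothing threshold at
$$\log s=\Big(2-\frac{1+\log(1+\theta^2)}{1+\theta^2}\Big)d .$$
With smaller blocks it misclusters a vanishing fraction of the nodes, however slowly $d$ grows and however close $\theta$ is to the Kesten–Stigum value $1$. This happens even though the eigenvectors do not converge. With larger blocks it misclusters almost every node, provided the number of blocks is at least a power of $s$.

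Under a general latent space model with minimum expected degree $\delta$, the Laplacian is within $O(\delta^{-1/2})$ of its population version, up to an error of expected rank $O(ne^{-(2-\varepsilon)\delta})$. The degree needed to estimate $k$ well-separated eigenvectors is therefore $(\frac12+\varepsilon)\log(n/k)$, and the constant $\frac12$ cannot be improved.

## 1. Introduction

Community detection is routinely attempted on networks with millions of nodes. Two features of these networks make the task hard to study. First, they are sparse: a typical node has few neighbors, even when the network is enormous. Second, their communities are small. Leskovec et al. (2008) found that the best clusters have around 100 nodes in networks of very different sizes.

Rohe, Chatterjee and Yu (2011) took the second feature as a reason to let the number of blocks in the Stochastic Blockmodel grow, and they bounded the number of nodes that spectral clustering misclusters. Their theorem needs degrees that are nearly linear in the number of nodes $n$, and in their main example each block has more than $n^{3/4}$ nodes. They left the case of realistic degrees open.

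Later work on sparse graphs reached a discouraging conclusion: chance configurations of low-degree nodes take over the leading eigenvectors. This paper shows that the second feature of large networks can cure the first. When there are many communities, the algorithm computes many eigenvectors and can afford to waste some of them. We determine exactly when this is enough.

### 1.1. Spectral clustering

Let $W\in\{0,1\}^{n\times n}$ be the adjacency matrix of an undirected graph, and let $D$ be the diagonal matrix of degrees $D_i=\sum_jW_{ij}$. The normalized graph Laplacian is
$$L=D^{-1/2}WD^{-1/2},$$
where isolated nodes receive zero rows and columns. We study the algorithm of Rohe, Chatterjee and Yu (2011) without modification.

> **Spectral clustering with $k$ clusters.**
> 1. Let the columns of $X\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for the $k$ eigenvalues of $L$ of largest absolute value.
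> 2. Return a partition of the rows of $X$ into at most $k$ sets that minimizes the $k$-means cost, the total squared distance from the rows to the centroids of their sets.

The results hold for any way of breaking ties in either step.

### 1.2. Estimation in sparse networks

When the expected degrees are at least of order $\log n$, the Laplacian concentrates in spectral norm [Oliveira (2009)], and spectral methods are well understood [Lei and Rinaldo (2015), Deng, Ling and Strohmer (2021)]. For the giant component of an Erdős–Rényi graph, Hoffman, Kahle and Paquette (2021) showed that concentration persists down to degree $\frac12\log n$ and no further.

At bounded degree, Zhang and Rohe (2018) showed that dangling trees create a linear number of uninformative eigenvalues. They related this to the tendency of spectral clustering to return one huge cluster and many tiny ones. The usual remedy is to regularize the matrix [Amini et al. (2013), Qin and Rohe (2013), Le, Levina and Vershynin (2017)].

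A second line of work concerns the weakest signal that an efficient algorithm can use. Decelle et al. (2011) predicted that the limit is the Kesten–Stigum threshold. For a fixed number of blocks, this threshold is attained by specially designed methods, such as those based on nonbacktracking walks [Bordenave, Lelarge and Massoulié (2018), Abbe and Sandon (2018)] or the Bethe Hessian [Dong and McKenzie (2026)].

For a growing number of blocks, Chin et al. (2025) used nonbacktracking walks to recover a positive fraction of the labels above the threshold. They also proved that low-degree polynomials fail below it when $k\le n^{1/2-\varepsilon}$, and that the threshold can be crossed when $k$ is much larger than $\sqrt n$.

To our knowledge, no earlier result shows that unregularized spectral clustering works at degrees $o(\log n)$, or that it works down to the Kesten–Stigum threshold. This paper proves both, together with a matching failure theorem.

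The paper proceeds as follows. Section 2 treats the latent space model. Theorem 2.1 shows that the Laplacian concentrates up to an error of low rank, and Theorem 2.2 converts this into a bound on the eigenvectors. Section 3 treats the Stochastic Blockmodel and contains the main result, Theorem 3.1. Section 4 discusses what remains open. The proofs are in the appendices.

### 1.3. Preliminaries

We condition on the latent vectors throughout, so a model is described by its edge probabilities.

**Definition 1.** A *latent space model* is a symmetric matrix $\mathscr W\in[0,1]^{n\times n}$ with no zero row. The $W_{ij}$, $i<j$, are independent Bernoulli$(\mathscr W_{ij})$ variables, and $W_{ii}=0$. It is a *Stochastic Blockmodel* if $\mathscr W=ZBZ^T$, where $B\in[0,1]^{k\times k}$ is symmetric and of full rank, row $z_i$ of $Z\in\{0,1\}^{n\times k}$ indicates the block of node $i$, and no block is empty.

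Put $d_i=\sum_j\mathscr W_{ij}$, so that $d_i-1\le\mathbb ED_i\le d_i$. We call $d_i$ the expected degree and $\alpha_i=D_i/d_i$ the relative degree. With $\mathscr D=\operatorname{diag}(d_i)$, the population Laplacian is $\mathscr L=\mathscr D^{-1/2}\mathscr W\mathscr D^{-1/2}$. Its eigenvalues are ordered as $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and $\mathscr X$ contains its first $k$ eigenvectors.

Write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle A,A'\rangle=\operatorname{tr}(A^TA')$, and $I_S$ for the coordinate projection onto a set $S$. Let $\nu(A,a)$ be the number of singular values of $A$ that exceed $a$. Equivalently, it is the least rank of a matrix $F$ with $\|A-F\|\le a$. Hence
$$\nu(A+A',a+a')\le\nu(A,a)+\nu(A',a'),\qquad \nu(AA',aa')\le\nu(A,a)+\nu(A',a').\tag{1.1}$$

Let $h(x)=x\log x-x+1$. If $Y$ is a sum of independent Bernoulli variables with $\mathbb EY\ge m-u$, where $u\geq0$, then Chernoff's bound gives
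$$\mathbb P(Y\le xm)\le e^{u-mh(x)},\qquad 0<x\le1.\tag{1.2}$$
The letters $C$ and $c$ denote positive constants that may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

## 2. Consistency under the sparse latent space model

In a sparse graph, $L$ does not converge to $\mathscr L$ in spectral norm. The following example shows the obstruction, and also how rare it is.

**Example.** A large Erdős–Rényi graph with fixed mean degree $\delta$ has about $n\delta e^{-2\delta}/2$ isolated edges. Each gives $L$ the eigenvalues $1$ and $-1$, while $\mathscr L$ has rank one. So $L-\mathscr L$ has many eigenvalues of order one, but those created in this way make up a fraction of only about $\delta e^{-2\delta}$ of its spectrum.

The first theorem says that no latent space model behaves much worse. Let $n_\delta$ be the number of nodes with $d_i<\delta$.

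**Theorem 2.1.** *For each $\varepsilon\in(0,1)$ there is a constant $C$ such that, for every latent space model and every $\delta\ge1$,*
$$\mathbb E\,\nu\big(L-\mathscr L,\;C/\sqrt\delta\big)\le2n_\delta+Cne^{-(2-\varepsilon)\delta}.$$

A proof is in Appendix A. There is no assumption on the largest degree, and $\delta$ need not grow with $n$. By the example, the exponent $2$ is optimal. The same exponent appears in the failure probability that Hoffman, Kahle and Paquette (2021) obtained for Erdős–Rényi graphs, and our treatment of low-degree nodes follows theirs.

The Davis–Kahan theorem cannot be applied directly, because the low-rank error has a large norm. The next lemma takes its place.

**Lemma 2.1.** *Suppose $\gamma=|\lambda_k|-|\lambda_{k+1}|>0$ and $\nu(L-\mathscr L,a)\le\rho$. Then, for an absolute constant $C$ and with $O$ ranging over orthogonal matrices,*
$$\min_O\|X-\mathscr XO\|_F^2\le C\Big(\frac{ka^2}{\gamma^2}+\frac{\rho|\lambda_k|}{\gamma}\Big).$$

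A proof is in Appendix B. Combining the lemma with Theorem 2.1 gives the following.

**Theorem 2.2.** *For each $\varepsilon\in(0,1)$ there is a constant $C$ such that, for every latent space model with $\gamma>0$ and every $\delta\geq1$,*
$$\frac1k\,\mathbb E\min_O\|X-\mathscr XO\|_F^2\le\frac{C}{\delta\gamma^2}+\frac{C|\lambda_k|}{\gamma}\cdot\frac{n_\delta+ne^{-(2-\varepsilon)\delta}}{k}.$$

Take $\delta$ to be the minimum expected degree, and suppose $|\lambda_k|/\gamma$ is bounded. The average error per eigenvector then vanishes under two conditions:

1. $\delta\gamma^2\to\infty$;
2. $\delta\ge(\frac12+c)\log(n/k)$ for some $c>0$.

The first is an eigengap condition. The second replaces the usual requirement $\delta\gtrsim\log n$, and it involves only the number of nodes per eigenvector.

## 3. The Stochastic Blockmodel with small blocks

**Definition 2.** The number of *misclustered* nodes, $\mathscr M$, is the number of nodes whose cluster label differs from their block label, minimized over permutations of the $k$ labels.

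Rohe, Chatterjee and Yu (2011) instead compare the empirical centroids with the population centroids. Definition 2 is needed here because the centroids will not converge. Let $P$ be the size of the largest block.

**Corollary 3.1.** *For each $\varepsilon\in(0,1)$ there is a constant $C$ such that, for every Stochastic Blockmodel and every $\delta\ge1$,*
$$\mathbb E\mathscr M\le CP\Big(\frac{k}{\delta\lambda_k^2}+n_\delta+ne^{-(2-\varepsilon)\delta}\Big).$$

A proof is in Appendix B. The exact threshold can be found in the following model.

**Definition 3.** The *four parameter Stochastic Blockmodel* has $k$ blocks of $s$ nodes each. The edge probability is $r$ between blocks and $p+r$ within blocks, where $p>0$. Its expected degree and signal-to-noise ratio are
$$d=sp+nr,\qquad\theta=\lambda_k\sqrt d=sp/\sqrt d.$$

The Kesten–Stigum threshold is $\theta=1$.

**Example.** In this model Corollary 3.1 reads
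$$\mathbb E\mathscr M/n\le C\big(\theta^{-2}+se^{-(2-\varepsilon)d}\big).$$
The right side does not involve $n$. So the bound is informative when both the degrees and the block sizes stay bounded as the network grows.

The main theorem shows that the first term in this bound is an artifact of the proof. The second term is real, and its true exponent depends on $\theta$. Define
$$\Psi(\theta)=1+h\Big(\frac1{1+\theta^2}\Big)=2-\frac{1+\log(1+\theta^2)}{1+\theta^2}.$$
This function increases from $\Psi(1)=(3-\log2)/2$ to $\Psi(\infty)=2$.

**Theorem 3.1.** *Consider a sequence of four parameter Stochastic Blockmodels with $k\to\infty$, $d\to\infty$ and $\log d=o(\log s)$. Suppose that*
$$\theta\to\theta_0\in(1,\infty],\qquad\frac{\log s}{d}\to\sigma\in[0,\infty].$$

*(a) If $\sigma<\Psi(\theta_0)$, then $\mathscr M/n\to0$ in probability.*

*(b) If $\sigma>\Psi(\theta_0)$, $nr\to\infty$, and $k\ge s^c$ for some $c>0$, then $\mathscr M/n\to1$ in probability.*

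The proof occupies Appendices C–E. The condition $nr\to\infty$ is automatic when $\theta_0<\infty$. In that case, only a vanishing fraction of the edges lie within blocks. Both $d$ and $s$ may grow arbitrarily slowly with $n$.

The following heuristic explains the formula. The blocks give $\sqrt d\,L$ about $k$ eigenvalues near $\theta+1/\theta$. A leaf attached to a node of degree $d/(1+t^2)$, where $t>1$, gives it an eigenvalue near $t+1/t$. There are about $ne^{-d\Psi(t)}$ such leaves. So the leaves that outrank the blocks also outnumber them exactly when $se^{-d\Psi(\theta)}$ is large. Alt, Ducatez and Knowles (2021) found an analogous correspondence for the adjacency matrix, where nodes of high degree create the outlying eigenvalues.

For finite $\theta_0$, part (a) cannot be proved through convergence of the eigenvectors. It is the $k$-means objective that converges. For a partition $\mathcal P$ of the nodes, let
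$$\Pi_{\mathcal P}=\sum_{S\in\mathcal P}\frac{\mathbf 1_S\mathbf 1_S^T}{|S|}.$$
The $k$-means cost of $\mathcal P$ is $k-\langle XX^T,\Pi_{\mathcal P}\rangle$. The partition into blocks gives $\Pi=\mathscr X\mathscr X^T$.

**Proposition 3.1.** *Under the assumptions of Theorem 3.1(a),*
$$\frac1k\max_{\mathcal P}\Big|\langle XX^T,\Pi_{\mathcal P}\rangle-(1-\theta_0^{-2})\langle\Pi,\Pi_{\mathcal P}\rangle\Big|\to0\quad\text{in probability},\tag{3.1}$$
*where $\mathcal P$ ranges over all partitions into at most $k$ sets. Any partition whose cost is within $o(k)$ of the optimum misclusters $o(n)$ nodes w.h.p., and w.h.p. such a partition can be computed from $X$ in polynomial time.*

Taking $\Pi_{\mathcal P}=\Pi$ gives $\|X^T\mathscr X\|_F^2/k\to1-\theta_0^{-2}$, the overlap familiar from spiked random matrices [Benaych-Georges and Nadakuditi (2011)]. When $\theta_0$ is near $1$, almost all of $X$ is noise. This noise is spread over $k$ dimensions, and (3.1) says that no partition can exploit it.

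## 4. Discussion

This paper asked whether spectral clustering can estimate small communities in a sparse network. Theorem 2.2 shows that the required degree is governed by $n/k$ rather than by $n$. Theorem 3.1 shows that, anywhere above the Kesten–Stigum threshold, the algorithm recovers blocks of size up to about $e^{\Psi(\theta)d}$ and fails on larger ones.

That failure belongs to the algorithm and not to the estimation problem. When $\theta_0<\infty$ and $\sigma<2$, the proof of part (a) also applies to the matrix obtained from $L$ by zeroing the rows and columns of nodes with atypical degrees. The theorem thus identifies when a correction of this kind is needed.

The results have three limitations. First, Theorem 3.1 does not cover $\theta_0\le1$, the boundary $\sigma=\Psi(\theta_0)$, or failure when $k=s^{o(1)}$. Second, the sharp curve is proved only for the four parameter model. Third, Corollary 3.1 requires the nodes of small expected degree to be fewer than $n/P$, which excludes networks with a very large periphery.

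## Appendix A: Proof of Theorem 2.1

Since $\|L-\mathscr L\|\le2$, we may assume that $\delta$ exceeds a constant depending on $\varepsilon$. Delete the rows and columns with $d_i<\delta$, which changes $\nu$ by at most $2n_\delta$. Indices now range over the remaining nodes, although degrees still count all edges.

Fix $\eta\in(0,1/2)$ with $h(\eta)\ge1-\varepsilon/4$, and let $\mathcal T=\{i:\alpha_i\le\eta\}$. Let $A$ be diagonal, with $A_{ii}=\alpha_i^{-1/2}$ for $i\notin\mathcal T$ and $A_{ii}=0$ otherwise. Put
$$H=\mathscr D^{-1/2}(W-\mathbb EW)\mathscr D^{-1/2},\qquad\Delta=\operatorname{diag}(\mathscr L_{ii}),\qquad K=I_{\mathcal T}LI_{\mathcal T^c}.$$
Then $\|A\|\le\eta^{-1/2}$, $\|\Delta\|\le1/\delta$, and
$$L-\mathscr L=A(H-\Delta)A+(A-I)\mathscr LA+\mathscr L(A-I)+K+K^T+I_{\mathcal T}LI_{\mathcal T}.$$
By (1.1), it suffices to treat $H$, $(A-I)\mathscr L$, $K$ and $I_{\mathcal T}LI_{\mathcal T}$ separately.

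We use two facts. First, for a diagonal matrix $G$ and a set $J$, the Cauchy–Schwarz inequality in each row gives
$$\|G\mathscr LI_J\|^2\le\max_{j\in J}\frac1{d_j}\sum_iG_{ii}^2\mathscr W_{ij}.\tag{A.1}$$
The same holds with $L,W,D_j$ in place of $\mathscr L,\mathscr W,d_j$. Second, suppose the $f_i\ge0$ are functions of independent variables, each of which enters at most two of the $f_i$. Then the inequality of Finner (1992) gives
$$\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}.\tag{A.2}$$

*The matrix $H$.* We use the comparison argument of Bandeira and van Handel (2016). The entries of $\delta H$ are bounded by $1$, and the variances in each row sum to at most $\delta$. Let $m=\lceil\delta\rceil$, and expand $\mathbb E\operatorname{tr}(\delta H)^{2m}$ over closed walks. Only walks that use each of their edges at least twice contribute. Summing along a spanning tree shows that the walks of a given shape, with $v\le m+1$ vertices, contribute at most $n\delta^{v-1}$.

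Let $Y$ be a symmetric matrix of order $2m+1$ with zero diagonal. Let its entries above the diagonal be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They are centered, and all their higher moments are at least $1$. So the same shape contributes at least $(2m+1)m^{v-1}$ to $\mathbb E\operatorname{tr}Y^{2m}$. By the standard net bound for matrices with bounded entries,
$$\mathbb E\operatorname{tr}(\delta H)^{2m}\le n\,\mathbb E\|Y\|^{2m}\le n(Cm)^m.$$
Markov's inequality gives $\mathbb E\nu(H,C/\sqrt\delta)\le ne^{-2\delta}$ for large $C$.

*The matrix $(A-I)\mathscr L$.* Let $Y_i=\min\{(\alpha_i-1)^2,1\}$, so that $(A_{ii}-1)^2\le CY_i$. Bernstein's inequality gives $\mathbb Ee^{c\delta Y_i}\le2$ for a small absolute constant $c$. Fix $j$, and put $w_i=\delta\mathscr W_{ij}/d_j$. These weights lie in $[0,1]$ and sum to at most $\delta$. By (A.2) and Jensen's inequality,
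$$\mathbb E\exp\Big(\frac{c\delta}2\sum_iw_iY_i\Big)\le2^{\delta/2}.$$
Thus $\mathbb P(\sum_iw_iY_i>C)\le e^{-2\delta}$ for large $C$. Discarding the columns $j$ for which this event occurs and applying (A.1) gives $\mathbb E\nu((A-I)\mathscr L,C/\sqrt\delta)\le ne^{-2\delta}$.

*The matrix $K$.* Let $T_j$ be the number of neighbors of $j$ in $\mathcal T$. For $i\neq j$, the events $\{D_i-W_{ij}\le\eta d_i\}$ are independent of the edges at $j$. By (1.2), they have probability at most $e^{2-h(\eta)d_i}\le e^{-\delta/2}$. With $q=\lceil16d_j/\delta\rceil$, a union bound and (A.2) give
$$\mathbb P(T_j\ge q)\le\frac{d_j^q}{q!}e^{-q\delta/4}\le(\delta e^{-\delta/4})^q\le e^{-2\delta}.$$
If $j\notin\mathcal T$ and $T_j<q$, then $T_j/D_j\le16/(\eta\delta)$. So (A.1) gives $\mathbb E\nu(K,C/\sqrt\delta)\le ne^{-2\delta}$.

*The matrix $I_{\mathcal T}LI_{\mathcal T}$.* Its rank is at most $\sum_{i,j\in\mathcal T}W_{ij}$. By (1.2), the expectation of this sum is at most
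$$\sum_{i,j}\mathscr W_{ij}e^{4-h(\eta)(d_i+d_j)}\le\sum_id_ie^{4-h(\eta)(d_i+\delta)}\le Cne^{-(2-\varepsilon)\delta}.\qquad\square$$

## Appendix B: Perturbations of low rank

**Proof of Lemma 2.1.** We may assume $a\le\gamma/2$ and $\rho<k$. Write $L=\mathscr L+G+F$ with $\|G\|\le a$ and $\operatorname{rank}F\le\rho$. Let $X_1$ consist of the first $k-\rho$ columns of $X$, with diagonal eigenvalue matrix $\Lambda$. By Weyl's inequality for singular values, these eigenvalues have absolute value at least $b=|\lambda_k|-\gamma/2$.

Let $Y$ contain the last $n-k$ eigenvectors of $\mathscr L$, with eigenvalue matrix $\Lambda'$. The matrix $T=Y^TX_1$ satisfies $T\Lambda-\Lambda'T=Y^T(G+F)X_1$. Therefore
$$T=\sum_{j\ge0}\Lambda'^{\,j}Y^T(G+F)X_1\Lambda^{-j-1}=T_G+T_F,$$
where $T_G$ and $T_F$ collect the terms in $G$ and in $F$. We have $\|T_G\|\le2a/\gamma\le1$, and so $\|T_F\|\le2$.

The singular values of $T_F$ decay geometrically, as is usual for Sylvester equations with a low-rank right side [Beckermann and Townsend (2017)]. Indeed, its first $q$ terms have total rank at most $q\rho$. The remainder $\Lambda'^{\,q}T_F\Lambda^{-q}$ has norm at most $2u^q$, where $u=|\lambda_{k+1}|/b$. Hence
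$$\|T_F\|_F^2\le\frac{4\rho}{1-u^2}\le\frac{8\rho|\lambda_k|}{\gamma}.$$
Finally, $\min_O\|X-\mathscr XO\|_F^2\le2\|Y^TX\|_F^2\le2\rho+2\|T\|_F^2$. $\square$

**Proof of Corollary 3.1.** Here $\lambda_{k+1}=0$, and $\mathscr X$ equals $Z(Z^TZ)^{-1/2}$ times an orthogonal matrix [Rohe, Chatterjee and Yu (2011), proof of Lemma 3.1]. So the rows of $\mathscr XO$ take $k$ mutually orthogonal values. The value for block $g$ has length $n_g^{-1/2}$, where $n_g$ is the size of the block. The open balls of radius $(2n_g)^{-1/2}$ around these values are disjoint.

Let $\hat X$ be the matrix whose $i$th row is the centroid assigned to node $i$. Optimality of $k$-means gives
$$e:=\|\hat X-\mathscr XO\|_F^2\le4\|X-\mathscr XO\|_F^2.$$
Call a node *close* if its centroid lies in the ball of its own block. At most $2Pe$ nodes are not close, and at most $2e$ blocks have no close node. Close nodes in the same cluster belong to the same block.

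Match each block that has a close node to a cluster containing one. At most $2e$ clusters remain unmatched, and each has at most $P$ close nodes. Thus $\mathscr M\le4Pe$, and Theorem 2.2 completes the proof. $\square$

## Appendix C: Nodes with typical degrees

Appendices C and D assume the setting of Theorem 3.1, with $\theta_0<\infty$ and $\log s\le2d$. Note that every edge probability is at most $d/s$. Put
$$N=\sqrt d\,L,\qquad\mu=\theta+1/\theta,\qquad\eta=(\log d)^{-4}.$$
Call node $i$ *typical* if $|\alpha_i-1|\le\eta$. Let $\mathcal R$ be the set of typical nodes, and let $N_{\mathcal R}=I_{\mathcal R}NI_{\mathcal R}$.

### The bulk of the spectrum

We use Theorem 2.5 and Lemma 4.1 of Benaych-Georges, Bordenave and Knowles (2020). Let $H$ be a real symmetric $m\times m$ matrix whose entries on and above the diagonal are independent and centered. Suppose $\mathbb EH_{ij}^2\le1/m$ and $|H_{ij}|\le1/q$, where $2\le q\le m^{1/13}$.

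The theorem states that, for $\tau>1$, the nonbacktracking matrix of $H$ has spectral radius below $\tau$ with probability at least $1-Cm^{3-cq\log\tau}$. The lemma states that a real $t$ with $|t|>1/q$ is an eigenvalue of that matrix if and only if
$$\operatorname{diag}\Big(1+\sum_j\frac{H_{ij}^2}{t^2-H_{ij}^2}\Big)-\Big(\frac{tH_{ij}}{t^2-H_{ij}^2}\Big)_{ij}$$
is singular.

The displayed matrix tends to $I$ as $|t|\to\infty$. On the event above, it is therefore positive definite at $t=\pm\tau$. Restrict it to a set $J$ of rows with $\sum_jH_{ij}^2\le u$. Since $|\tau^2H_{ij}/(\tau^2-H_{ij}^2)-H_{ij}|\le2H_{ij}^2/q$, we obtain
$$\|I_JHI_J\|\le\tau+u/\tau+O(u/q).\tag{C.1}$$

**Lemma C.1.** *For fixed $\varepsilon>0$, w.h.p. $\nu(N_{\mathcal R},2+\varepsilon)\le k+k/s$.*

**Proof.** Split $W-\mathbb EW$ into its between-block part $W^{\rm out}$ and its within-block part $W^{\rm in}$. Apply (C.1) to $W^{\rm out}/\sqrt d$, with $q=\sqrt d$ and $\tau$ near $1$. The row of a typical node has squared norm at most $\alpha_i+d/s=1+o(1)$. So $\|I_{\mathcal R}W^{\rm out}I_{\mathcal R}\|\le(2+\varepsilon)\sqrt d$ w.h.p.

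The expected within-block degree is at most $\theta\sqrt d+d/k=o(d)$. So (C.1) applies to each block of $W^{\rm in}/(\varepsilon\sqrt d)$, with $m=s$, $q=\varepsilon\sqrt d$ and $\tau=2$, and it fails with probability at most $s^{-3}$. A node has more than $\varepsilon^2d$ neighbors in its block with probability at most $(o(1))^{\varepsilon^2d}\le e^{-6d}\le s^{-3}$.

Delete these nodes and the failing blocks. W.h.p. this removes $o(k/s)$ nodes, and what remains of $W^{\rm in}$ has norm at most $3\varepsilon\sqrt d$.

Finally, $\mathbb EW$ is within norm $1$ of a matrix of rank $k$, and $\alpha_i=1+o(1)$ on $\mathcal R$. Apply (1.1) and rescale $\varepsilon$. $\square$

### Neighborhoods

Let $\mathbb B_m(i)$ be the subgraph induced by the nodes within distance $m$ of $i$, rooted at $i$ and labeled by blocks. Consider also the Galton–Watson tree in which each node has Poisson$(sp)$ children with its own label and Poisson$(nr)$ children with uniform labels. Let $\mathbb Q_g$ be the law of this tree up to depth $m$, when the root has label $g$.

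**Lemma C.2.** *Suppose $d^m=s^{o(1)}$. Let $T,T'$ be rooted labeled trees with depth at most $m$ and degrees at most $2d$. For nodes $i\ne j$ in blocks $g,g'$, uniformly,*
$$\mathbb P(\mathbb B_m(i)\cong T)=(1+O(s^{-1/2}))\,\mathbb Q_g(T),$$
$$\mathbb P(\mathbb B_m(i)\cong T,\ \mathbb B_m(j)\cong T',\text{ and they are disjoint})\le(1+O(s^{-1/2}))\,\mathbb Q_g(T)\,\mathbb Q_{g'}(T').$$

**Proof.** Each tree has at most $K=(2d)^{m+1}=s^{o(1)}$ nodes. Explore from $i$ breadth first. Then explore from $j$ in the complement of $\mathbb B_m(i)$.

Each explored node receives independent binomial numbers of new neighbors in the $k$ blocks, and at most $2K$ candidates in total are unavailable. So prescribed counts with total at most $2d$ have $\exp(O(dK/s))$ times their Poisson probability. Multiply over the explored nodes. Finally, the unexamined pairs inside $\mathbb B_m(i)$ contain an edge with probability at most $K^2d/s$. $\square$

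Call $i$ *$m$-good* if $\mathbb B_{m+1}(i)$ is a tree and all nodes of $\mathbb B_m(i)$ are typical. For fixed $m$, Lemma C.2 and Chernoff's bound show that $i$ fails to be $m$-good with probability $O(s^{-1/2})+d^Ce^{-\eta^2d/4}$. This is smaller than any fixed power of $1/d$.

### Approximate eigenvectors

Let $e_j=z_j-\mathbf 1^T/k$, and define
$$\xi_i^{(\ell)}=(sp)^{-\ell}\sum_{j:\,\operatorname{dist}(i,j)=\ell}e_j,\qquad v_\ell=\sum_{j=0}^\ell\theta^{-2j}.$$
For fixed $\ell\ge2$, let $V\in\mathbb R^{n\times k}$ have rows $V_i=\sqrt{\alpha_i/s}\,\xi_i^{(\ell)}$ if $i$ is $\ell$-good, and $V_i=0$ otherwise. Good nodes and their neighbors are typical, so $NV=N_{\mathcal R}V$.

**Lemma C.3.** *For each $\varepsilon>0$ and each sufficiently large fixed $\ell$, the following hold w.h.p.*

1. *$\|V^TV-v_\ell I\|_F^2=o(k)$ and $\|(N-\mu I)V\|_F^2\le\varepsilon^2k$.*
2. *Each of $N$ and $N_{\mathcal R}$ has at least $k-1-ks^{-1/2}$ eigenvalues in $[\mu-\varepsilon,\mu+\varepsilon]$.*
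3. *$\max_{\mathcal P}|\langle VV^T-\Pi,\Pi_{\mathcal P}\rangle|=o(k)$.*

**Proof.** *Moments on the tree.* Define $\xi^{(\ell)}$ in the same way at the root of the Galton–Watson tree. It is the martingale of Kesten and Stigum (1966). Each node contributes conditional variance $d(1-1/k)$ to the sum over the next generation. Hence
$$\mathbb E\|\xi^{(\ell+1)}-\xi^{(\ell)}\|^2=(1-1/k)\,\theta^{-2\ell-2},\qquad\mathbb E\|\xi^{(\ell)}\|^2=(1-1/k)\,v_\ell.\tag{C.2}$$
Decomposing at the root shows that $\xi^{(\ell+1)}$ is compound Poisson with mean $\xi^{(0)}$. Since $(sp)^2\geq d$, this gives $\mathbb E\|\xi^{(\ell+1)}-\xi^{(0)}\|^4\le4\,\mathbb E\|\xi^{(\ell)}\|^4$. Thus $\mathbb E\|\xi^{(\ell)}\|^4\le C_\ell$.

Fix a unit vector $w$, and put $Y_\ell=\langle w,\xi^{(\ell)}\rangle$. Let $\mathbb E_g$ denote expectation with root label $g$, and $\bar{\mathbb E}$ expectation with a uniform root label. Given $g$, the $m$th cumulant of $Y_{\ell+1}$ is
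$$(sp)^{-m}\big(sp\,\mathbb E_gY_\ell^m+nr\,\bar{\mathbb E}Y_\ell^m\big).$$
The fourth central moment is the fourth cumulant plus three times the squared variance. Averaging over $g$ therefore gives
$$\bar{\mathbb E}(Y_{\ell+1}-Y_0)^2\le\bar{\mathbb E}Y_\ell^2,\qquad\bar{\mathbb E}(Y_{\ell+1}-Y_0)^4\le\frac7d\,\bar{\mathbb E}Y_\ell^4+6(\bar{\mathbb E}Y_\ell^2)^2.$$
Both $\bar{\mathbb E}Y_0^2$ and $\bar{\mathbb E}Y_0^4$ are at most $1/k$. By induction, $\bar{\mathbb E}(Y_\ell-Y_0)^4\le C_\ell k^{-1}(d^{-1}+k^{-1})$, uniformly in $w$.

For two independent trees, write
$$\langle\xi^{(\ell)},\xi'^{(\ell)}\rangle-\langle\xi^{(0)},\xi'^{(0)}\rangle=\langle\xi^{(\ell)}-\xi^{(0)},\xi'^{(\ell)}\rangle+\langle\xi^{(0)},\xi'^{(\ell)}-\xi'^{(0)}\rangle.$$
Conditioning on one tree in each term yields
$$\bar{\mathbb E}\big(\langle\xi^{(\ell)},\xi'^{(\ell)}\rangle-\langle\xi^{(0)},\xi'^{(0)}\rangle\big)^4=o(1/k).\tag{C.3}$$

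*Parts 1 and 2.* Suppose $i$ is $(\ell+1)$-good. Then its neighbors are $\ell$-good. A node at distance $\ell+1$ from $i$ is at distance $\ell$ from one of them, and a node at distance $\ell-1$ is at distance $\ell$ from $D_i-1$ of them. Therefore
$$\sqrt s\,(NV)_i=\alpha_i^{-1/2}\Big(\theta\,\xi_i^{(\ell+1)}+\frac{D_i-1}{d\theta}\,\xi_i^{(\ell-1)}\Big).$$
Whether or not $i$ is good, the rows of $V$ and $NV$ have norm at most $d^C/\sqrt s$. Lemma C.2, (C.2) and the fourth moment bound now give
$$s\,\mathbb E\|V_i\|^2=v_\ell+o(1),\qquad s\,\mathbb E\|((N-\mu I)V)_i\|^2\le2\theta^{-2\ell}+o(1).$$

Let $F$ be either $V$ or $(N-\mu I)V$. The matrix $\mathbb EF^TF$ is invariant under permutations of the blocks, and it annihilates $\mathbf 1$. So
$$\mathbb EF^TF=\frac{k}{k-1}\,s\,\mathbb E\|F_1\|^2\,(I-\mathbf 1\mathbf 1^T/k).$$
Flipping one edge indicator $W_{uu'}$ affects $V_i$ only if, in one of the two graphs, $i$ is $\ell$-good and within distance $\ell+1$ of $u$ or $u'$. So the flip changes at most $(D_u+D_{u'}+2)d^C$ rows of $F$. The Efron–Stein inequality gives
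$$\mathbb E\|F^TF-\mathbb EF^TF\|_F^2\le\sum_{u<u'}\mathscr W_{uu'}\frac{d^C}{s^2}=ks^{-1+o(1)}.$$

W.h.p. this squared norm is at most $ks^{-3/4}$, which proves part 1. It also shows that all but $ks^{-1/2}/2$ eigenvalues of $F^TF-\mathbb EF^TF$ are $o(1)$. So, on a subspace of $\mathbb R^k$ of codimension at most $1+ks^{-1/2}$, the map $V$ is injective and $\|(N-\mu I)Vx\|\le\varepsilon\|Vx\|$. The min–max principle gives part 2.

*Part 3.* Put $\mathcal E_{ij}=\langle\xi_i^{(\ell)},\xi_j^{(\ell)}\rangle-\langle e_i,e_j\rangle$ if $i$ and $j$ are both $\ell$-good, and $\mathcal E_{ij}=0$ otherwise. We have $\langle e_i,e_j\rangle/s=\Pi_{ij}-1/n$. Also, $\alpha_i=1+o(1)$ at good nodes, and w.h.p. only $o(n)$ nodes are not good. Together with part 1, this gives
$$\|VV^T-\Pi-\mathcal E/s\|_F=o(\sqrt k)\quad\text{w.h.p.}\tag{C.4}$$

The expected number of pairs within distance $2\ell+2$ is at most $nd^C$, and $|\mathcal E_{ij}|\le d^C$. For the other pairs, use Lemma C.2 and (C.3). This shows that
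$$\mathbb E\sum_{i,j}\mathcal E_{ij}^4\le nd^C+o(n^2/k)=o(ks^2).\tag{C.5}$$
For every partition into at most $k$ sets, concavity gives
$$\sum_{i,j}(\Pi_{\mathcal P})_{ij}^{4/3}=\sum_{S\in\mathcal P}|S|^{2/3}\le ks^{2/3}.$$
By Hölder's inequality, w.h.p. $|\langle\mathcal E/s,\Pi_{\mathcal P}\rangle|=o(k)$ uniformly in $\mathcal P$. Since $\|\Pi_{\mathcal P}\|_F\le\sqrt k$, part 3 follows from (C.4). $\square$

## Appendix D: Nodes with atypical degrees

Put $\omega=(\log d)^{-2}$, $R=\lceil1/\eta\rceil$ and $M=\lceil\eta^{-3}\rceil$. For $\beta\in(0,1/2]$, let
$$t=\sqrt{\frac{1-\beta}{\beta}},\qquad\kappa(\beta)=t+\frac1t=\frac1{\sqrt{\beta(1-\beta)}}.$$

**Lemma D.1.** *For $\beta\in[\omega,1/2]$ and large $d$, there is a random set of nodes $\mathcal B=\mathcal B_\beta$ such that:*

1. *$\nu(I_{\mathcal B^c}NI_{\mathcal B^c},\,\kappa(\beta)+3\eta)\le\nu(N_{\mathcal R},\kappa(\beta))$;*
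2. *for each $m\ge0$, the expected number of nodes within distance $m$ of $\mathcal B$ is at most*
$$(m+1)\,d^m\big(ne^{-d(1+h(\beta)-\omega)}+ke^{-\eta^2d/5}\big).$$

**Proof.** Consider the subgraph induced by the nodes within distance $R$ of an atypical node. Let $\mathcal B$ be the union of its components that contain at least one of the following:

- (i) $M$ atypical nodes;
- (ii) a cycle;
- (iii) distinct nodes $u,u'$ with $\alpha_u\le\eta$ and $\alpha_{u'}\le\beta$.

*Part 1.* Let $N_0$ be $N$ restricted to the other components, all of which are trees. Each has at most one node with $\alpha_u\le\eta$. Root it at this node if there is one, and arbitrarily otherwise. When $j$ is a child of $i$, use
$$2N_{ij}|x_ix_j|\le tx_j^2+N_{ij}^2x_i^2/t.$$
Let $w_i=\sum_jN_{ij}^2=D_i^{-1}\sum_j\alpha_j^{-1}$, where the sums run over the children of $i$. A root with $\alpha_i\le\eta$ has $w_i\le1/\beta=1+t^2$. Every other node has
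$$w_i\le\frac1{1-\eta}+\frac{M}{\eta^2d}\le1+2\eta.$$
So each $x_i^2$ receives a total coefficient of at most $\kappa(\beta)+2\eta$, and $\|N_0\|\le\kappa(\beta)+2\eta$.

We join this bound to the bound on $N_{\mathcal R}$ by the IMS localization formula [Cycon et al. (1987)]. Let $\phi_i=\frac\pi2\min\{\operatorname{dist}(i,\mathcal R^c)/R,1\}$, and put
$$\chi_1=I_{\mathcal B^c}\operatorname{diag}(\cos\phi_i),\qquad\chi_2=I_{\mathcal B^c}\operatorname{diag}(\sin\phi_i).$$
Then
$$I_{\mathcal B^c}NI_{\mathcal B^c}=\chi_1N_0\chi_1+\chi_2N_{\mathcal R}\chi_2+G,$$
where $G_{ij}=N_{ij}(1-\cos(\phi_i-\phi_j))$ for $i,j\notin\mathcal B$, and $G_{ij}=0$ otherwise. Entrywise, $0\le G\le2R^{-2}N_0$, so $\|G\|\le\eta$.

Replace $N_{\mathcal R}$ by a symmetric matrix of norm at most $\kappa(\beta)$, at a cost in rank of $\nu(N_{\mathcal R},\kappa(\beta))$. Because $\chi_1^2+\chi_2^2\le I$, the first two terms together then have norm at most $\kappa(\beta)+2\eta$. This proves part 1.

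*Part 2.* Within a component, the atypical nodes are connected to each other through steps of length at most $2R+1$. So each $x\in\mathcal B$ lies in a subtree of its component, with at most $K=4(2R+1)M$ nodes, that carries one of the following:

- $M$ marked atypical nodes;
- one marked atypical node and an additional edge;
- two marked nodes as in (iii).

In case (i), add atypical nodes one step at a time. If (i) fails, the component lies within distance $(2R+1)M$ of $x$, and three branches of a breadth-first tree suffice.

A node at distance $j\le m$ from $\mathcal B$ is joined to such a subtree by a path of length $j$. For each $j$, there are at most $C^K$ marked shapes. For each shape, the expected number of copies, ignoring the conditions on degrees, is at most $nd^{j+K}$. The additional edge in the second case contributes a further factor of $d/s$.

For each marked node, count its edges to unmarked nodes, omitting the edges of the copy. These counts are independent of each other and of the copy. They have means in $[d-1,d]$, and they fall short of the degrees by at most $3K$. By Chernoff's bound and (1.2), the conditions on degrees have probability at most
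$$e^{-M\eta^2d/4}\le e^{-3d},\qquad e^{-\eta^2d/4},\qquad e^{2-d(h(\eta)+h(\beta))}$$
in the three cases. Since $h(\eta)\ge1-\omega/2$ and $(Cd)^{K+1}=\exp(O(\log^{17}d))$, part 2 follows. $\square$

The next lemma is the matching lower bound. It uses a radial test vector, in the manner of Alt, Ducatez and Knowles (2021).

**Lemma D.2.** *Fix $\beta_0<1/2$. Suppose that $\log s\ge d$, $\beta\in[\omega,\beta_0]$ and $ne^{-d(1+h(\beta))}\ge ke^{\sqrt d}$. Then w.h.p. $N$ has at least $k$ eigenvalues that are at least $(1-2\eta)\kappa(\beta)$.*

**Proof.** Call $u$ a *trap* if $\mathbb B_{R+1}(u)$ is a tree, $D_u=1$, the neighbor of $u$ has degree $\lfloor\beta d\rfloor$, and the other nodes of $\mathbb B_R(u)$ are typical. Let $Y$ be the number of traps. Since $d^{R+1}=s^{o(1)}$, Lemma C.2 and Stirling's formula give
$$\mathbb EY\ge d^{-C}ne^{-d(1+h(\beta))}\ge d^{-C}ke^{\sqrt d}.$$

Given that $u$ is a trap, the expected number of nodes within distance $2R+2$ of it is at most $d^{CR}$. Lemma C.2 handles the more distant pairs, so
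$$\mathbb EY^2\le(1+o(1))(\mathbb EY)^2+d^{CR}\,\mathbb EY.$$
Hence $Y\ge\mathbb EY/2$ w.h.p. The ball $\mathbb B_R$ of a trap meets the balls of at most $(2d)^{2R+1}$ other traps. So w.h.p. we can select $k$ traps with disjoint balls.

Send a unit flow outward from a selected trap $u$, splitting it equally among the children at each node. Let $\pi_j$ be the flow through $j$, so that $\pi$ sums to $1$ on each level. Define $x_u=\sqrt\beta$. For $j$ on level $m$, $1\le m<R$, define $x_j=t^{-m}\sqrt{\pi_j}$. Set $x_j=0$ elsewhere.

Consider the sum of $N_{jj'}\sqrt{\pi_j\pi_{j'}}$ over the edges between levels $m$ and $m+1$. It is at least $\beta^{-1/2}$ for $m=0$, and at least $1-\eta$ for $m\ge1$. Since $t$ is bounded away from $1$,
$$x^TNx\ge2(1-\eta)\sum_{m=0}^{R-2}t^{-2m-1}\ge(1-2\eta)\frac{2t}{t^2-1},\qquad\|x\|^2\le\beta+\frac1{t^2-1}=\frac{2t^2}{t^4-1}.$$
The Rayleigh quotient is at least $(1-2\eta)\kappa(\beta)$. The supports of the $k$ test vectors are disjoint and nonadjacent, so the min–max principle completes the proof. $\square$

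## Appendix E: Proof of Theorem 3.1

For finite $\theta_0$, put $\beta_0=1/(1+\theta_0^2)<1/2$. Then $\mu\to\kappa(\beta_0)$ and $\Psi(\theta_0)=1+h(\beta_0)$. Both $\kappa$ and $h$ decrease on $(0,1/2]$.

### Proof of Proposition 3.1 and part (a)

If $\theta_0=\infty$, Theorem 2.2 gives $\|XX^T-\Pi\|_F^2=o(k)$ w.h.p., and (3.1) follows.

Suppose $\theta_0<\infty$. Fix $\beta\in(\beta_0,1/2)$ with $1+h(\beta)>\sigma$, and fix $b$ strictly between $\kappa(\beta)$ and $\kappa(\beta_0)$. By Lemma D.1(2), w.h.p. $|\mathcal B_\beta|=o(k)$. Lemmas D.1(1) and C.1 then give $\nu(N,b)\le k+o(k)$. Lemma C.3(2) gives $\nu(N,b)\ge k-o(k)$.

Let $Q$ be the projection onto the eigenvectors of $N$ whose eigenvalues exceed $b$ in absolute value. One of the ranges of $Q$ and $XX^T$ contains the other, so $\|Q-XX^T\|_F^2=o(k)$. By Lemma C.3(1), $\|(I-Q)V\|_F\le\varepsilon\sqrt k/(\mu-b)$. Therefore
$$\Big\|\frac{VV^T}{v_\ell}-Q\Big\|_F^2=\frac{\|V^TV\|_F^2}{v_\ell^2}-\frac{2\|QV\|_F^2}{v_\ell}+\operatorname{rank}Q\le C\varepsilon^2k+o(k),\tag{E.1}$$
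where $C$ does not depend on $\varepsilon$ or $\ell$. Apply Lemma C.3(3), and then let $\varepsilon\to0$ and $\ell\to\infty$. Since $1/v_\ell$ approaches $1-\theta_0^{-2}$, this proves (3.1).

Now let $\mathcal P$ have cost within $o(k)$ of the optimum. Comparing it with the true partition in (3.1) gives $\langle\Pi,\Pi_{\mathcal P}\rangle\ge k-o(k)$. Let $m_S\le s$ be the size of the largest intersection of $S$ with a block. Then
$$\langle\Pi,\Pi_{\mathcal P}\rangle\le\sum_{S\in\mathcal P}\frac{m_S}{s}.$$
So $\sum_Sm_S=n-o(n)$, and all but $o(k)$ clusters have $m_S>s/2$. These clusters correspond to distinct blocks. Thus $\mathcal P$ misclusters $o(n)$ nodes, which proves part (a).

To compute such a partition, join $i$ and $j$ whenever $s(XX^T)_{ij}\ge(1-\theta_0^{-2})/2$. By (C.4), (C.5) and (E.1), or by Theorem 2.2 when $\theta_0=\infty$, this graph disagrees with the true partition on $o(ns)$ pairs w.h.p. The polynomial-time algorithm of Bansal, Blum and Chawla (2004) finds a partition whose number of disagreements with a given graph is within a constant factor of the minimum. Its output therefore also disagrees with the truth on $o(ns)$ pairs.

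It follows that all but $o(k)$ blocks differ from some class of the output in $o(s)$ nodes. Keep the $k-1$ largest classes and merge the rest. The result has $\langle\Pi,\Pi_{\mathcal P}\rangle=k-o(k)$, so by (3.1) its cost is within $o(k)$ of the optimum. Trying every entry of $XX^T$ as the threshold, and keeping the partition of least cost, removes the need to know $\theta_0$. $\square$

### Proof of part (b)

By passing to subsequences, it suffices to treat two cases.

**Case 1: $\log s\ge2d$.** The expected number of isolated edges is $(1+o(1))nde^{-2d}/2\ge kd/3$. By Chebyshev's inequality, there are at least $k$ of them w.h.p. Then every column of $X$ has eigenvalue $1$ or $-1$ for $L$.

The graph contains an Erdős–Rényi graph of mean degree $nr\to\infty$. So w.h.p. it has a nonbipartite component with $n-o(n)$ nodes. On this component, each column of $X$ is a multiple of $(\sqrt{D_i})_i$. Thus its nodes of equal degree have equal rows.

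An optimal partition never separates equal rows. If it did, moving one of them to the cluster of the other would strictly lower the cost, unless both centroids equal that row. In the latter case the two clusters can be merged at no cost. The freed cluster can then lower the cost, because $X$ has rank $k$.

So at most $2d$ clusters cover all but $o(n)$ nodes. Each cluster contains at most $s$ correctly clustered nodes. Since $d=o(k)$, we get $n-\mathscr M\le2ds+o(n)=o(n)$.

**Case 2: $\log s<2d$.** Now $\theta_0<\infty$, and eventually $\log s>d$. Define $\beta_*\in(0,1)$ by $1+h(\beta_*)=(\log s)/d$, so that $\limsup\beta_*<\beta_0$. Put
$$\beta_1=\beta_*+\omega,\qquad\beta_2=\beta_*+2\omega,$$
and fix a constant $\beta_3$ strictly between $\limsup\beta_*$ and $\beta_0$. All statements below hold w.h.p.

Since $h'\le-\log2$ on $(0,1/2]$, Lemma D.2 applies at $\beta_1$. We have $\kappa(\beta_1)-\kappa(\beta_2)\ge c\omega$ and $\eta\kappa(\beta_1)=o(\omega)$. Writing $NX=X\Lambda$, it follows that
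$$\min_j|\Lambda_{jj}|\ge\kappa(\beta_2)+c\omega.\tag{E.2}$$
Lemmas C.1 and C.3(2), together with the assumption $k\ge s^c$, give
$$\nu(N_{\mathcal R},\kappa(\beta_3))\le\rho:=1+2ks^{-1/2}\le ke^{-cd}.\tag{E.3}$$

*Step 1: a very small set of rows has nearly full rank.* Let $\mathcal B=\mathcal B_{\beta_2}$, and let $\mathcal S$ consist of $\mathcal B$ and its neighbors. By convexity, $h(\beta_*)-h(\beta_2)\le1-h(2\omega)=o(1/\log d)$. So Lemma D.1(2) gives
$$|\mathcal S|\le ke^{o(d/\log d)}.\tag{E.4}$$
By Lemma D.1(1) and (E.3), $I_{\mathcal B^c}NI_{\mathcal B^c}=A+F$ with $\|A\|\le\kappa(\beta_2)+3\eta$ and $\operatorname{rank}F\le\rho$. The matrix $N-A-F$ is supported on $\mathcal S\times\mathcal S$. It is nonnegative and dominated entrywise by $N$, so its norm is at most $\sqrt d$.

For $x$ in the column space of $X$ with $Fx=0$, (E.2) yields
$$(\kappa(\beta_2)+c\omega)\|x\|\le\|Nx\|\le(\kappa(\beta_2)+3\eta)\|x\|+\sqrt d\,\|I_{\mathcal S}x\|.$$
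Therefore
$$I_{\mathcal S}X\text{ has at least }k-\rho\text{ singular values that are at least }1/d.\tag{E.5}$$

*Step 2: most rows are much smaller.* Now let $\mathcal B=\mathcal B_{\beta_3}$ and $\tilde N=I_{\mathcal B^c}NI_{\mathcal B^c}$. Let $\mathcal H$ be the set of nodes within distance $m=\lfloor d/(2\log d)\rfloor$ of $\mathcal B$. Since $d^m\le e^{d/2}$ and $k\le ne^{-d}$, Lemma D.1(2) gives $|\mathcal H|=o(n)$.

A walk of length $m$ that starts outside $\mathcal H$ avoids $\mathcal B$. Hence
$$I_{\mathcal H^c}X=I_{\mathcal H^c}N^mX\Lambda^{-m}=I_{\mathcal H^c}\tilde N^mX\Lambda^{-m}.$$
The ratio $\kappa(\beta_3)/\kappa(\beta_2)$ is at most a constant below $1$. By Lemma D.1(1), (1.1), (E.2) and (E.3), all but $m\rho$ singular values of $I_{\mathcal H^c}X$ are at most $e^{-cm}$. None exceeds $1$, so
$$\|I_{\mathcal H^c}X\|_F^2\le m\rho+ke^{-2cm}\le ke^{-c'd/\log d}\tag{E.6}$$
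for some constant $c'>0$.

*Step 3: an exchange argument.* Define the value of a set by $\operatorname{val}(S)=\|\sum_{i\in S}X_i\|^2/|S|$, where $X_i$ is the $i$th row of $X$, and put $\operatorname{val}(\emptyset)=0$. The $k$-means optimum maximizes the total value of its clusters.

Call a cluster $S$ of the optimum *light* if $|S\cap\mathcal H|\le|S|/8$, and let $J$ be the number of light clusters. The other clusters cover at most $8|\mathcal H|$ nodes. So $n-\mathscr M\le Js+o(n)$, and it remains to show that $J=o(k)$.

Suppose $J\ge\varepsilon k$ for a fixed $\varepsilon>0$. Every light cluster satisfies
$$\operatorname{val}(S)\le\tfrac14\operatorname{val}(S\cap\mathcal H)+2\sum_{i\in S\setminus\mathcal H}\|X_i\|^2.$$
Form a new partition as follows. Keep the clusters that are not light. Among the sets $S\cap\mathcal H$ with $S$ light, keep the $\lceil J/4\rceil$ of largest value. Put all remaining nodes into one cluster. By (E.6), the total value drops by at most $2ke^{-c'd/\log d}$.

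The new partition has at most $k-j$ clusters, where $j=\lfloor J/2\rfloor$. So its centroids span a space of dimension at most $k-j$. By (E.5) and the Eckart–Young theorem, the squared distances from the rows in $\mathcal S$ to their centroids sum to at least $(j-\rho)/d^2$.

Note that $|\mathcal S|\ge k-\rho\ge j$. Turn the $j$ nodes of $\mathcal S$ that are farthest from their centroids into singleton clusters. There are still at most $k$ clusters. By (E.4), the cost falls by at least
$$\frac{j}{|\mathcal S|}\cdot\frac{j-\rho}{d^2}\ge ke^{-o(d/\log d)}.$$
This gain exceeds the earlier loss, which contradicts optimality. Hence $J=o(k)$, and $\mathscr M/n\to1$ in probability. $\square$
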